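# When is an exponential series density a copula?

Claude

*Autonomous unpublished manuscript*

**Highlights**

- We determine which finite polynomial, spline and Fourier exponential series densities are copula densities, in every dimension.
- Polynomial, cosine and continuous tensor-product spline bases yield only the independence copula.
- The Fourier basis yields a copula exactly when the exponent has a translation symmetry that moves every coordinate.
- We find the exact order of the Kullback–Leibler approximation error for copulas with polynomial interactions.

*AMS subject classifications:* 62G07, 62H05, 62E10

*Keywords:* Copula; Exponential series estimator; Maximum entropy; Kullback–Leibler information criterion

**Abstract**

Transformation-based estimators of multivariate densities model the copula density as the exponential of a finite series. We ask when such a density has exactly uniform marginals. If the exponent is a polynomial, a cosine series or a continuous tensor-product spline, this happens only under independence. If the exponent is piecewise polynomial on a rectangular grid, it happens only for checkerboard copulas. If the exponent is a trigonometric polynomial, a marginal is uniform if and only if the corresponding coordinate vector lies outside the linear span of the frequencies present. These results hold for all dimensions, orders and coefficients. In particular, a polynomial exponential series estimator of a dependent copula cannot be both a copula and consistent. For dependent copulas whose log density is a polynomial plus bounded marginal terms, we show that the best Kullback–Leibler approximation of order $m$ has error of exact order $m^{-2}\rho^{-2m}$, with $1<\rho<\infty$.

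## 1. Introduction

A multivariate density can be estimated in two parts, its marginals and its dependence structure. Chang and Wu [5] study the estimator

$$\hat f(\boldsymbol x)=\hat c\big(\hat F_1(x_1),\dots,\hat F_d(x_d)\big)\prod_{j=1}^d\hat f_j(x_j),\tag{1}$$

where $\hat c$ is the Exponential Series Estimator (ESE) of Wu [21], fitted to the transformed data. The ESE is the exponential of a finite linear combination of basis functions. It extends the univariate estimator of Barron and Sheu [1], who treat polynomial, spline and trigonometric bases.

The factor $\hat c$ is interpreted as a copula density. This is literally correct only if its marginals are uniform, and only then are the $\hat f_j$ the marginals of $\hat f$. This paper asks whether that ever happens.

It is well understood that a fitted ESE need not be a copula. Chu [6], for instance, imposes finitely many moments of the uniform distribution as an approximation to the marginal constraints; see also the log-bilinear models of Mukhopadhyay [17]. The literature on minimum information copulas [2, 18] enforces the constraints exactly through adjusting functions, which Sei and Yano [18] observe to have closed forms only in limited cases. Neither approach says whether some finite series meets the constraints. For a linear spline expansion of the density, uniform marginals amount to finitely many linear equations and can simply be imposed [13]. On $\mathbb R^d$, the multivariate normal shows that a polynomial log density can have marginals of the same form. We know of no earlier determination of the exponential series densities on the cube that are copulas.

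We give the answer for all three types of basis. For polynomials and continuous tensor-product splines, the only copula is independence. The reason is a mismatch of growth rates. When a coordinate is continued beyond the unit interval, its marginal could remain constant only if the maximum of the exponent grew logarithmically. That maximum is a semialgebraic function, and no such function has logarithmic growth.

The Fourier basis is harder, and it does produce dependent copulas. Densities of the form $h(u_1\pm u_2 \bmod 1)$ are copulas by symmetry. They go back to Wehrly and Johnson [20]; see also [11] and, for higher dimensions, [14]. We prove that translation symmetry is the only mechanism. This follows from a nonvanishing theorem: if $p$ is a real trigonometric polynomial, then $e^p$ has infinitely many nonzero Fourier coefficients on every lattice ray from the origin in the span of the frequencies of $p$.

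The closest result known to us is the theorem of Duistermaat and van der Kallen [7]. It states that if all positive powers of a Laurent polynomial have zero constant term, then the origin lies outside its Newton polytope. That hypothesis concerns each power separately. Here we have information only on the sum $\sum_n p^n/n!$, whose terms can cancel. Our proof instead adapts the method by which Kashiwara [12] and Lichtin [15] located the roots of Bernstein–Sato polynomials.

We then draw the statistical consequences. A polynomial ESE is misspecified at every finite order for every dependent copula, and constraining it to be a copula destroys consistency. We also consider dependent copulas whose interactions are exactly polynomial, so that only the marginal constraints remain to be met. For these we obtain the exact order of the Kullback–Leibler Information Criterion (KLIC) of the best approximation.

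Section 2 describes the estimator and Section 3 classifies the exact copulas. Section 4 gives large sample consequences, Section 5 discusses model specification, and Section 6 concludes. All proofs are in the Appendix.

## 2. Estimator

Let $d\ge2$. An *exponential series density* is a probability density $g=e^p$ on $[0,1]^d$ whose exponent $p$ is a finite real linear combination of basis functions, including the constant. The ESE chooses the coefficients by matching sample moments. Our results hold for all coefficients, so they do not depend on the method of fitting.

We consider the following exponents.

- **Polynomials.** The *order* of $p$ is its largest degree in any one variable. This class contains the Legendre series.
- **Piecewise polynomials on a grid.** Each axis is divided into finitely many intervals, and $p$ agrees with a polynomial on each of the resulting open cells. This class contains polynomials, Haar series and tensor-product splines with arbitrary knots.
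- **Trigonometric polynomials.** Here
$$p(\boldsymbol u)=\sum_{\alpha\in S}\theta_\alpha e^{2\pi \mathrm i\,\alpha\cdot\boldsymbol u},\qquad \theta_{-\alpha}=\bar\theta_\alpha\ne0,\tag{2}$$
where $S=-S$ is a finite subset of $\mathbb Z^d$. We write $L$ for the real linear span of $S$.
- **Cosine series.** These are finite linear combinations of the products $\prod_j\cos(\pi\alpha_ju_j)$, $\alpha\in\mathbb Z^d$.

Let $\boldsymbol U$ have density $g$, and let $g_j$ be the density of $U_j$. Then $g$ is a copula density if $g_j=1$ almost everywhere for each $j$. We write $D(f\|g)=\int f\log(f/g)$ for the KLIC, $e_1,\dots,e_d$ for the coordinate vectors, and

$$\tilde g(\alpha)=\int_{[0,1]^d}e^{2\pi \mathrm i\,\alpha\cdot\boldsymbol u}g(\boldsymbol u)\,d\boldsymbol u,\qquad\alpha\in\mathbb Z^d .$$

Throughout, $\hat F_j$ in (1) is the distribution function of $\hat f_j$. A change of variables shows that the $j$th marginal of $\hat f$ is $\hat f_j\cdot\hat c_j(\hat F_j)$. Hence $\hat f$ has the fitted marginals if and only if $\hat c$ is a copula density.

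## 3. Marginal distributions

### 3.1. Polynomial and spline bases

**Theorem 1.** *Let $g=e^p$ be a density on $[0,1]^d$ with $p$ piecewise polynomial on a grid.*

(i) *If $g_j=1$ almost everywhere, then on each cell $p$ does not depend on $u_j$.*

(ii) *If $g$ is a copula density, then it is constant on each cell. If in addition $p$ is continuous, then $g\equiv1$.*

(iii) *If $p$ is continuous and $\log g_j$ is piecewise polynomial, then $U_j$ is independent of the remaining coordinates.*

Thus the checkerboard copulas are the only copulas in this class. By part (iii), a marginal of a polynomial ESE is not a univariate polynomial ESE of any order, unless that variable is independent of the rest.

It does not suffice in (i) that $p$ be polynomial in $u_j$ alone. Let $W$ be a Brownian motion, and let $\tau$ be the smaller of $1$ and its exit time from $[-1,1]$. Represent the law of $(W_\tau,\tau/2)$ as that of $(a(V),b(V))$, with $V$ uniform and $a,b$ bounded. Wald's identity gives

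$$\int_0^1\exp\{ua(v)-u^2b(v)\}\,dv=1\qquad\text{for all }u .$$

The proof must therefore use the algebraic form of $p$ in the other variables as well.

### 3.2. Trigonometric bases

**Theorem 2.** *Let $g=e^p$ be a density with $p$ as in (2), and let $\beta\in\mathbb Z^d\setminus\{0\}$. If $\beta\notin L$, then $\tilde g(k\beta)=0$ for all integers $k\ge1$. If $\beta\in L$, then $\tilde g(k\beta)\ne0$ for infinitely many integers $k\ge1$.*

The first assertion is elementary. The second says that no choice of amplitudes and phases can imitate a symmetry that is absent.

**Corollary 1.** *Let $g=e^p$ be a density with $p$ as in (2).*

(i) *The variables $U_j$, $j\in J$, are independent and uniform if and only if $L\cap\operatorname{span}\{e_j:j\in J\}=\{0\}$. In particular, $U_j$ is uniform if and only if $e_j\notin L$.*

(ii) *The density $g$ is a copula density if and only if there is an integer vector $\gamma$ with no zero coordinate such that $p(\boldsymbol u+\tau\gamma)=p(\boldsymbol u)$ for all $\boldsymbol u$ and all real $\tau$.*

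(iii) *For $d=2$, this holds if and only if $p(\boldsymbol u)=h(ku_1+lu_2)$ for a trigonometric polynomial $h$ and nonzero integers $k,l$.*

**Corollary 2.** *If $p$ is a cosine series and $e^p$ is a copula density, then $p\equiv0$.*

## 4. Large sample properties

Let $c$ be the true copula density. One might try to make the ESE a genuine copula by fitting it subject to the marginal constraints, with the order growing with the sample size. The next result shows why this fails.

**Theorem 3.**

(i) *If $g=e^p$ is a copula density, and $p$ is a cosine series or a continuous piecewise polynomial on a grid, then $D(c\|g)=\int c\log c$. This is positive unless $c=1$ almost everywhere.*

(ii) *Suppose that some $e_j$ is a linear combination of $\beta_1,\dots,\beta_r\in\mathbb Z^d$. Then every copula density $g=e^p$ with $p$ a trigonometric polynomial, of any order, satisfies*
$$D(c\|g)\ge\tfrac12\min_l|\tilde c(\beta_l)|^2 .$$

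(iii) *Suppose that $c$ is not the independence density. Let $\hat c_n$ be random densities whose logarithms are polynomials of random orders $\hat m_n$. If $D(c\|\hat c_n)\to0$ in probability, then $\hat m_n\to\infty$ in probability, and the probability that $\hat c_n$ is a copula density tends to zero.*

For example, the Farlie–Gumbel–Morgenstern density $1+\theta(1-2u_1)(1-2u_2)$ has $|\tilde c(1,\pm1)|=|\theta|/\pi^2$. Its KLIC from every Fourier exponential series copula is therefore at least $\theta^2/(2\pi^4)$.

We next measure the unavoidable error of the unconstrained polynomial ESE when the interactions are correctly specified. Let $q$ be a real polynomial that is not a sum of univariate functions. Let

$$c(\boldsymbol u)=\exp\Big\{q(\boldsymbol u)+\sum_{j=1}^d\phi_j(u_j)\Big\}\tag{3}$$

be a copula density, with bounded measurable $\phi_j$. Such $\phi_j$ exist for every $q$ [4], and (3) is the minimum information copula with interaction $q$. Define the entire functions

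$$Z_j(t)=\int_{[0,1]^{d-1}}\exp\Big\{q(\boldsymbol u)\big|_{u_j=t}+\sum_{k\ne j}\phi_k(u_k)\Big\}\prod_{k\ne j}du_k .$$

For complex $t\notin[0,1]$, let $\zeta(t)$ be the solution of $2t-1=(\zeta+\zeta^{-1})/2$ with $|\zeta|>1$. Let $D_m$ be the infimum of $D(c\|e^p)$ over all densities $e^p$ with $p$ a polynomial of order at most $m$.

**Theorem 4.** *For the copula (3), at least one $Z_j$ has a complex zero. Let $\rho$ be the least value of $|\zeta(t)|$ over the zeros of $Z_1,\dots,Z_d$. Then $1<\rho<\infty$, and there are positive constants $C_1,C_2$, depending on $c$, such that for all large $m$*

$$C_1\,m^{-2}\rho^{-2m}\le D_m\le C_2\,m^{-2}\rho^{-2m}.$$

Geometric upper bounds are to be expected for analytic log densities. The point of Theorem 4 is that $\rho$ is always finite, so no polynomial interaction allows faster convergence.

## 5. Model specification

Chang and Wu [5] enlarge the basis in stages and choose among the resulting models by an information criterion. By Theorem 3(iii), such a hierarchy of polynomial models contains no true model once the variables are dependent. For the copulas (3), Theorem 4 shows that the smallest order with approximation error at most $1/n$ is

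$$m=\frac{\log n-2\log\log n}{2\log\rho}+O(1).$$

The proof attains this order by adding only univariate terms to $q$. This supports using a higher order for the marginal terms than for the interactions.

With the Fourier basis, whether the estimate is a copula depends only on which frequencies have nonzero coefficients. For $d=3$, the frequencies $\pm(1,-1,0)$, $\pm(0,1,-1)$ and $\pm(1,0,-1)$ give a copula for all coefficients. If the last pair is replaced by $\pm(1,0,1)$, then $L=\mathbb R^3$ and no marginal is uniform. Finitely many additional terms cannot repair this, since they can only enlarge $L$.

## 6. Concluding remarks

We have identified the copulas among finite polynomial, spline and trigonometric exponential series densities. They are the checkerboard copulas, including independence, and the translation invariant Fourier models. A dependent polynomial ESE should therefore be read as an estimate of the density of the transformed data, and the second stage of (1) then always modifies at least one fitted marginal. We have not obtained a rate in Theorem 3(iii) that is valid for all dependent copulas, nor an analogue of Theorem 4 for the Fourier basis.

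## Appendix. Proofs

The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

### A.1. Proof of Theorem 1

We use two known facts.

**(a)** If $h$ is a polynomial of total degree at most $m$, $B\subset\mathbb R^k$ is a convex body, and $E\subset B$ has positive measure, then
$$\sup_B|h|\le(4k|B|/|E|)^m\sup_E|h| .$$
This is the Remez inequality of Brudnyi and Ganzburg [3].

**(b)** If $p(t,y)$ is a real polynomial and $B$ is a compact box, then $M(t)=\max_{y\in B}p(t,y)$ is semialgebraic. Consequently, either $M(t)=0$ for large $t$, or $M(t)\sim at^\lambda$ as $t\to+\infty$ with $a\ne0$ and $\lambda$ rational [9, Appendix A.2].

**Lemma 1.** *Let $B\subset\mathbb R^k$ be a compact box of positive volume. Let $w$ be measurable on $B$ and bounded away from zero and infinity. If $p(t,y)$ is a real polynomial with $\partial p/\partial t\not\equiv0$, then*

$$Z(t)=\int_Be^{p(t,y)}w(y)\,dy$$

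*tends either to $0$ or to $\infty$ as $t\to+\infty$.*

**Proof.** If $p(t,y)=p_1(t)+p_2(y)$, then $p_1$ is nonconstant and the claim is clear. Otherwise there are $y,y'\in B$ for which $p(t,y)-p(t,y')$ is a nonconstant polynomial in $t$. Let $m$ be the total degree of $p$, and put $h_t=M(t)-p(t,\cdot)$. Then $h_t\ge0$ on $B$, and $\sup_Bh_t\ge\kappa t$ for large $t$.

By (a), $|\{y\in B:h_t(y)\le s\}|\le C(s/t)^{1/m}$ for all $s>0$. Hence

$$\int_Be^{-h_t}=\int_0^\infty e^{-s}\,\big|\{y\in B:h_t(y)\le s\}\big|\,ds\le Ct^{-1/m}.$$

On the other hand, $h_t$ vanishes at some point of $B$ and has Lipschitz constant at most $Ct^m$ on $B$. So $h_t\le1$ on a subset of $B$ of measure at least $\kappa t^{-mk}$. For large $t$ we obtain

$$\kappa\,t^{-mk}e^{M(t)}\le Z(t)\le C\,t^{-1/m}e^{M(t)}.$$

By (b), either $M$ is bounded above for large $t$, or $M(t)\sim at^\lambda$ with $a,\lambda>0$. In the first case $Z(t)\to0$, and in the second $Z(t)\to\infty$. ∎

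To prove (i), fix an interval $I$ of the grid on the $j$th axis. Let $I\times B_l$ be the cells over $I$, and let $p_l(t,y)$ be the corresponding polynomials, with $t=u_j$. The functions

$$G_l(t)=\int_{B_l}e^{p_l(t,y)}\,dy$$

are entire, and they sum to $1$ almost everywhere on $I$. They therefore sum to $1$ on all of $\mathbb R$.

Each $G_l$ is positive on $\mathbb R$, and hence at most $1$. If $p_l$ does not depend on $t$, then $G_l$ is constant. If it does, Lemma 1 gives $G_l(t)\to0$. Letting $t\to\infty$ shows that the terms of the first kind already sum to $1$. By positivity there are no terms of the second kind.

Part (ii) follows by applying (i) to each coordinate.

For (iii), the function $p-\log g_j$ is continuous and piecewise polynomial on a finer grid. Its exponential is a density with uniform $j$th marginal. By (i) and continuity it does not depend on $u_j$, so $g$ factorizes. ∎

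### A.2. Proof of Theorem 2

All frequencies of $p^n$ lie in $L$, and $e^p=\sum_n p^n/n!$ converges uniformly. This proves the first assertion.

Now let $\beta\in L$. Put $z_j=e^{2\pi\mathrm iu_j}$, so that the cube parametrizes the compact torus $\mathbb T$ in $Y=(\mathbb C\setminus\{0\})^d$. On $Y$ define

$$P=\sum_{\alpha\in S}\theta_\alpha z^\alpha,\qquad t=z^\beta,\qquad\Omega=(2\pi\mathrm i)^{-d}\,\frac{dz_1}{z_1}\wedge\dots\wedge\frac{dz_d}{z_d}.$$

Then $I_k:=\tilde g(k\beta)=\int_{\mathbb T}t^ke^P\Omega$. We shall find polynomials $B^*,q_1,\dots,q_K$, where $B^*\neq0$ has only negative real roots, such that

$$B^*(k)\,I_k=\sum_{l=1}^Kq_l(k)\,I_{k+l}\qquad(k=0,1,2,\dots).\tag{A.1}$$

This suffices, because $I_0=1$ and (A.1) shows that every nonzero $I_k$ is followed by another.

The passage from local functional equations to a global one follows Kashiwara [12]. A general form of it is the direct image theorem of Mebkhout and Sabbah [16]. Keeping track of the order of the volume form is as in Lichtin [15]. We give the argument in full. Sheaves and their cohomology refer to the Zariski topology.

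**Step 1: Compactification.** By Hironaka's resolution of singularities [8], $Y$ is a dense open subset of a smooth projective variety $X$ such that

- $X\setminus Y$ is a divisor with simple normal crossings, and
- $t$ and $P$ extend to morphisms $X\to\mathbb P^1$.

The zeros and poles of $t$ and $\Omega$, and the poles of $P$, lie in $X\setminus Y$.

**Step 2: The order of $\Omega$.** Let $E\subset X$ be a prime divisor, and let $v$ denote the order of vanishing along $E$. We claim that

$$v(t)>0\ \text{ and }\ v(P)\ge0\quad\Longrightarrow\quad\Omega\text{ has no pole along }E.\tag{A.2}$$

The map $\ell(\alpha)=v(z^\alpha)$ is a nonzero homomorphism $\mathbb Z^d\to\mathbb Z$. A change of basis of $\mathbb Z^d$ gives monomial coordinates $y_1,\dots,y_d$ on $Y$ with $v(y_1)>0$ and $v(y_j)=0$ for $j\ge2$. Up to a constant factor,

$$\Omega=\frac{dy_1}{y_1}\wedge\eta,\qquad\eta=\frac{dy_2}{y_2}\wedge\dots\wedge\frac{dy_d}{y_d}.$$

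The form $\eta$ is regular at the generic point of $E$. So $\Omega$ has at most a simple pole along $E$, with residue a nonzero multiple of $\eta|_E$.

Suppose that there is a pole. Then $\eta|_E\ne0$, so the restrictions of $y_2,\dots,y_d$ to $E$ are algebraically independent. Write $P=\sum_ky_1^kP_k(y_2,\dots,y_d)$. Every nonzero $P_k$ then has $v(P_k)=0$, and therefore $v(P)=\min_{\alpha\in S}\ell(\alpha)$.

Since $v(P)\ge0$ and $S=-S$, the map $\ell$ vanishes on $S$. As $\beta\in L$, this gives $v(t)=\ell(\beta)=0$, a contradiction. This proves (A.2).

**Step 3: A functional equation.** Let $\mathcal O$, $\Theta$ and $\mathcal D$ be the sheaves of regular functions, vector fields and algebraic differential operators on $X$. Let $s$ be an indeterminate. For open $V\subset X$, let $\mathcal M(V)$ consist of the formal expressions

$$h(s)\,t^se^P\Omega,\qquad h\in\mathcal O(V\cap Y)[s].$$

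This is a quasi-coherent right $\mathcal D$-module, in which a vector field acts as minus the Lie derivative and $t^se^P$ is differentiated formally.

Define the injective operator $T$ by

$$T\big(h(s)\,t^se^P\Omega\big)=h(s+1)\,t\cdot t^se^P\Omega .$$

Both $s$ and $T$ commute with $\mathcal D$, and $Ts=(s+1)T$. Let $A$ be the $\mathbb C$-algebra generated by $s$ and $T$ subject to this relation. Let $\mathcal N\subset\mathcal M$ be generated under $A$ and $\mathcal D$ by the global section $\mu=t^se^P\Omega$. The subsheaf $T\mathcal N$ is stable under $A$ and $\mathcal D$.

We claim that some nonzero polynomial $B$, with only negative real roots, satisfies

$$B(s)\,\mathcal N\subset T\mathcal N.\tag{A.3}$$

The quotient $\mathcal N/T\mathcal N$ is generated by $\mu$ over $\mathcal D[s]$, and $X$ is quasi-compact. It therefore suffices to find, near each point $o\in X$, such a polynomial $B_o$ with $B_o(s)\mu\in T\mathcal N$. We then take $B$ to be the product of finitely many $B_o$.

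If $t(o)\ne0$, including the case $t(o)=\infty$, then $1/t$ is regular near $o$ and $\mu=(T\mu)\,t^{-1}$. We take $B_o=1$.

If $t(o)=0$, choose local coordinates $x_1,\dots,x_d$ at $o$ with $X\setminus Y\subset\{x_1\cdots x_d=0\}$ near $o$. Then

$$t=\varepsilon_1\prod_jx_j^{a_j},\qquad\Omega=\varepsilon_2\prod_jx_j^{b_j-1}\,dx,$$

with units $\varepsilon_1,\varepsilon_2$ and integers $a_j\ge0$ and $b_j$. Since $P$ is a morphism to $\mathbb P^1$, there are two possibilities.

- $P$ is regular at $o$. In this case put $r=0$.
- $P=\varepsilon_3\prod_jx_j^{-r_j}$, with $\varepsilon_3$ a unit, all $r_j\ge0$ and $r\neq0$. In this case
$$x_j\partial_jP=\big(-r_j+x_j\,\partial_j\varepsilon_3/\varepsilon_3\big)P,\tag{A.4}$$
and the factor in parentheses is a unit near $o$ whenever $r_j>0$.

For $\nu\in\mathbb Z^d$ put $\varphi_\nu=\prod_jx_j^{\nu_j-1}\,t^se^P\,dx$, and let $\mathcal N_\nu$ be the $\mathcal D[s]$-module it generates. Then $\mathcal N_{\nu+e_j}\subset\mathcal N_\nu$, $\mu\in\mathcal N_b$ and $\mathcal N_{b+a}\subset T\mathcal N$.

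The derivative of $\varphi_{\nu+e_j}$ with respect to $x_j$ is

$$(\nu_j+a_js+x_j\partial_jP)\,\varphi_\nu+s\,(\partial_j\varepsilon_1/\varepsilon_1)\,\varphi_{\nu+e_j}.$$

Hence

$$(\nu_j+a_js+x_j\partial_jP)\,\varphi_\nu\in\mathcal N_{\nu+e_j}.\tag{A.5}$$

We draw three consequences, valid for all $\nu$.

1. $P\varphi_\nu\in\mathcal N_\nu$. This is trivial if $r=0$. Otherwise apply (A.4) and (A.5) with an index $j$ for which $r_j>0$.
2. If $r_j>0$, then $\varphi_\nu\in\mathcal N_{\nu+e_j}$. To see this, multiply (A.5) by the regular function $1/P$, which is divisible by $x_j$, and use (A.4).
3. If $r_j=0$, then $(\nu_j+a_js)\varphi_\nu\in\mathcal N_{\nu+e_j}$. Indeed, $\partial_jP$ is either regular or a regular multiple of $P$. By item 1, the term $x_j(\partial_jP)\varphi_\nu=(\partial_jP)\varphi_{\nu+e_j}$ in (A.5) lies in $\mathcal N_{\nu+e_j}$.

Now raise $\nu$ from $b$ to $b+a$ in unit steps. Items 2 and 3 give $B_o(s)\mathcal N_b\subset\mathcal N_{b+a}$, where

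$$B_o(s)=\prod_{j:\ a_j>0,\ r_j=0}\ \prod_{l=0}^{a_j-1}(a_js+b_j+l).$$

By (A.2), $b_j\ge1$ for each $j$ in this product. So all roots of $B_o$ are negative, and (A.3) follows.

**Step 4: Finiteness.** For a right $\mathcal D$-module $\mathcal F$, the Spencer complex has the term $\mathcal F\otimes_{\mathcal O}\bigwedge^k\Theta$ in degree $-k$, and its last differential is $f\otimes\xi\mapsto f\xi$. Let $H^i(\mathcal F)$ be its hypercohomology on $X$. We use the following standard properties for quasi-coherent $\mathcal F$ [10, Chapter 1].

- The groups $H^i(\mathcal F)$ are functorial, they fit into long exact sequences, and they vanish for $i>d$.
- For a line bundle $\mathcal E$, the Spencer complex of $\mathcal E\otimes_{\mathcal O}\mathcal D$ is a resolution of $\mathcal E$. Thus $H^i(\mathcal E\otimes_{\mathcal O}\mathcal D)$ is the finite-dimensional space $H^i(X,\mathcal E)$.

Say that $\mathcal F$ is *of finite type* if it is quasi-coherent, carries a commuting left action of $A$, and is generated under $A$ and $\mathcal D$ by a coherent $\mathcal O$-submodule. The sheaf $\mathcal N$ is of finite type.

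The rings $A$ and $A\otimes_{\mathbb C}\mathcal D(V)^{\mathrm{op}}$, for affine $V$, are Noetherian, because they have filtrations whose graded rings are finitely generated commutative algebras. Moreover, a quasi-coherent sheaf is the union of its coherent subsheaves. It follows that a quasi-coherent submodule of a module of finite type is again of finite type.

We show by descending induction on $i$ that $H^i(\mathcal F)$ is a finitely generated $A$-module for every $\mathcal F$ of finite type. This is trivial for $i>d$. Since $X$ is projective, there is an exact sequence

$$0\to\mathcal K\to\mathcal G\to\mathcal F\to0,$$

in which $\mathcal G$ is a finite sum of modules $A\otimes_{\mathbb C}(\mathcal E\otimes_{\mathcal O}\mathcal D)$ with $\mathcal E$ a line bundle, and $\mathcal K$ is of finite type. In the exact sequence

$$H^i(\mathcal G)\to H^i(\mathcal F)\to H^{i+1}(\mathcal K),$$

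the first term is a finite sum of modules $A\otimes H^i(X,\mathcal E)$, and the last is finitely generated by induction. Since $A$ is Noetherian, the middle term is finitely generated.

In particular, $H=H^0(\mathcal N)$ is a Noetherian $A$-module.

**Step 5: The recurrence.** Since $T$ is injective, (A.3) shows that $T^{-1}B(s)$ is a $\mathcal D$-linear endomorphism of $\mathcal N$. By functoriality, $B(s)H\subset TH$. Using $B(s+l)T^l=T^lB(s)$, we get

$$B(s)B(s+1)\cdots B(s+N)\,H\subset T^{N+1}H\qquad(N\ge0).\tag{A.6}$$

Let $[\mu]\in H$ be the class of $\mu$. The kernels of the powers $T^N$ on $H/A[\mu]$ form an ascending chain of $A$-submodules. Choose $N$ such that $T^N$ and $T^{N+1}$ have the same kernel, and put $B^*(s)=B(s)\cdots B(s+N)$. All roots of $B^*$ are negative.

By (A.6), $B^*(s)[\mu]=T^{N+1}\chi$ for some $\chi\in H$. Thus $T^{N+1}\chi\in A[\mu]$, and the choice of $N$ gives $T^N\chi\in A[\mu]$. Therefore $B^*(s)[\mu]\in TA[\mu]$. In other words, there are polynomials $q_l$ such that the section

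$$\Big(B^*(s)-\sum_{l=1}^Kq_l(s)\,t^l\Big)\,t^se^P\Omega\tag{A.7}$$

has class zero in $H$.

Restrict to $Y$. Since $Y$ is affine, hypercohomology on $Y$ is computed by global sections. So on $Y$ the section (A.7) is a finite sum of Lie derivatives of expressions $h(s)t^se^P\Omega$ with $h\in\mathcal O(Y)[s]$.

Substituting an integer $k$ for $s$ commutes with differentiation. It turns (A.7) into a sum of Lie derivatives of holomorphic forms of top degree along holomorphic vector fields, and such forms are exact. By Stokes' theorem the integral over $\mathbb T$ vanishes. This is (A.1). ∎

### A.3. Proofs of Corollaries 1 and 2

The variables $U_j$, $j\in J$, are independent and uniform if and only if $\tilde g$ vanishes at every nonzero integer point of $\operatorname{span}\{e_j:j\in J\}$. The intersection of this space with $L$ is a rational subspace, so it contains a nonzero integer point unless it is trivial. Corollary 1(i) now follows from Theorem 2.

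By (i), $g$ is a copula density if and only if the rational subspace $L^\perp$ is contained in no coordinate hyperplane. A vector space over $\mathbb Q$ is not a finite union of proper subspaces. So this holds if and only if $L^\perp$ contains an integer vector with no zero coordinate. Since $L^\perp$ is the set of directions along which $p$ is invariant, (ii) follows.

For $d=2$, the condition says that $L$ is trivial or is a rational line other than the axes. This gives (iii).

For Corollary 2, note that $p^*(\boldsymbol u)=p(2\boldsymbol u)$ is a trigonometric polynomial. Because $p$ is even and has period $2$ in each variable, $e^{p^*}$ is also a copula density. The frequency set of $p^*$ is invariant under a change of sign of any one coordinate. If a frequency $\alpha$ had $\alpha_j\ne0$, then $2\alpha_je_j$ would be a difference of two frequencies, contrary to Corollary 1(i). So $p$ is constant, and hence zero. ∎

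### A.4. Proof of Theorem 3

In (i), Theorem 1 and Corollary 2 give $g\equiv1$.

In (ii), Corollary 1 gives $e_j\notin L$. Hence some $\beta_l\notin L$, and $\tilde g(\beta_l)=0$. Then $|\tilde c(\beta_l)|\le\|c-g\|_1$, and Pinsker's inequality gives the bound.

For (iii), fix $m$. Suppose that densities $e^{p_k}$, with $p_k$ polynomials of order at most $m$, converge to $c$ in $L^1$. Along a subsequence they converge almost everywhere. So $p_k$ has a finite pointwise limit on a set $E$ of positive measure.

No nonzero polynomial vanishes on $E$. Hence evaluations at finitely many points of $E$ determine the coefficients of a polynomial of order at most $m$. The coefficients of $p_k$ therefore converge, and $\log c$ is a polynomial almost everywhere. This contradicts Theorem 1.

By Pinsker's inequality, $D(c\|e^p)$ is thus bounded below by a positive constant over all densities of order at most $m$. Hence $\Pr(\hat m_n\le m)\to0$. The last assertion follows from (i). ∎

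### A.5. Proof of Theorem 4

**Existence of a zero.** Uniformity of the marginals gives $\phi_j=-\log Z_j$ almost everywhere on $[0,1]$, and we use this version of $\phi_j$. Each $Z_j$ is entire of finite order and positive on $\mathbb R$.

If $Z_j$ has no zero, Hadamard's factorization theorem gives $Z_j=e^{h_j}$ with $h_j$ a real polynomial. Apply Lemma 1 to $q-h_j(u_j)$ with the weight $\exp\sum_{k\ne j}\phi_k$. The integral in the lemma is identically $1$, so $q-h_j(u_j)$ does not depend on $u_j$. If this held for every $j$, then $q$ would be a sum of univariate functions.

So some $Z_j$ has a zero. The zeros are isolated and avoid $[0,1]$, so the minimum $\rho$ is attained and $1<\rho<\infty$.

**Chebyshev coefficients.** Choose $R>\rho$ such that no zero satisfies $\rho<|\zeta(t)|\le R$. Fix $j$. Let $\zeta_1,\dots,\zeta_J$ be the values of $\zeta$ at the distinct zeros of $Z_j$ with $|\zeta|=\rho$, and let $n_1,\dots,n_J$ be their multiplicities. Possibly $J=0$.

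Put $x=2t-1$. Then

$$Z_j=G\,\prod_{l=1}^J\big(1-2x/\zeta_l+\zeta_l^{-2}\big)^{n_l},$$

where $G$ has a holomorphic logarithm on a neighbourhood of the closed region bounded by the ellipse $|\zeta|=R$. The Chebyshev coefficients of this logarithm are $O(R^{-k})$ [19, Theorem 8.1]. For $x=\cos\vartheta$ we have

$$-\log(1-2x/\zeta+\zeta^{-2})=2\sum_{k\ge1}\frac{\cos k\vartheta}{k\,\zeta^{k}} .$$

Hence $\phi_j=\sum_{k\ge0}a_k\cos k\vartheta$, with

$$a_k=\frac2k\sum_{l=1}^Jn_l\,\zeta_l^{-k}+O(R^{-k})\qquad(k\ge1).\tag{A.8}$$

For any density $e^p$, put $\Delta=p-\log c$. Since $\int ce^\Delta=1$,

$$D(c\|e^p)=\int c\,(e^\Delta-1-\Delta).\tag{A.9}$$

From now on, let $m$ be at least the order of $q$.

**Upper bound.** Truncate the Chebyshev series of each $\phi_j$ at degree $m$, add $q$, and normalize. By (A.8), the resulting exponent has $\|\Delta\|_\infty\le Cm^{-1}\rho^{-m}$. Then (A.9) gives $D_m\le C_2m^{-2}\rho^{-2m}$.

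**Lower bound.** Choose $j$ with $J\ge1$, and let $e^p$ be any density of order at most $m$. Integrating $\Delta$ over all coordinates except $u_j$ gives $h-\phi_j$, where $h$ is a polynomial of degree at most $m$. Thus $\|h-\phi_j\|_{L^1[0,1]}\le\|\Delta\|_1$.

For $k>m$, use orthogonality and the identity $\cos k\vartheta-\cos(k+2)\vartheta=2\sin((k+1)\vartheta)\sin\vartheta$ to get

$$\frac\pi2|a_k-a_{k+2}|=\Big|\int_0^\pi(\phi_j-h)\,2\sin((k+1)\vartheta)\sin\vartheta\,d\vartheta\Big|\le4\|\Delta\|_1 .$$

By (A.8),

$$\frac{k\rho^k}2\,(a_k-a_{k+2})=\sum_{l=1}^Jn_l\,(1-\zeta_l^{-2})\,(\rho/\zeta_l)^k+o(1).$$

The numbers $\rho/\zeta_l$ are distinct and have modulus one, and their coefficients are nonzero. Their Vandermonde matrix is invertible. Hence among any $J$ consecutive values of $k$, the sum has modulus at least $\kappa$ for one of them, with $\kappa$ independent of the starting value. Taking $k\in\{m+1,\dots,m+J\}$ gives

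$$\|\Delta\|_1\ge\kappa\,m^{-1}\rho^{-m}$$

for all large $m$, uniformly in $p$.

Finally, $\psi(y)=e^{-y}-1+y$ is convex and increasing on $[0,\infty)$, and $e^y-1-y\ge\psi(|y|)$ for all real $y$. By (A.9) and Jensen's inequality,

$$D(c\|e^p)\ge\psi\Big(\int c\,|\Delta|\Big)\ge\psi\big(\|\Delta\|_1\inf c\big).$$

Since $\inf c>0$ and $\psi(y)\sim y^2/2$ as $y\to0$, the right side is at least $C_1m^{-2}\rho^{-2m}$. ∎
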